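# A Square-Root Law for the EM Algorithm for Mixture of Experts on Continuous Piecewise Affine Targets

Claude

*Autonomous unpublished manuscript*

The expectation-maximization (EM) algorithm for the mixture of experts (ME) is known to become asymptotically superlinear as the overlap of the experts vanishes, provided that the gating probabilities stay bounded below. In this letter, we study the case in which the gate really divides the input space. The target is a continuous piecewise affine function with $K$ distinct pieces, on cells that a gate can represent. It is observed with gaussian noise on a bounded convex domain and fitted by $K$ linear experts. We prove that from every initial value, the excess risk of the large-sample EM algorithm after $k$ iterations is eventually at least $ck^{-3/2}$, although the overlap tends to zero whenever the risk does. When the target is convex or is a one-hidden-layer ReLU network, we find the exact behavior on an open set of initial values. The risk is asymptotic to an explicit multiple of $k^{-3/2}$, and the gate slope across each boundary is asymptotic to $\sqrt{\kappa k}$ times the kink of the target in noise units, with the universal constant $\kappa=27\zeta(3)/\pi^2-3$. For rigid partitions, which include all those with two cells, this law governs every run whose risk falls below a fixed threshold. On an open set of initial values, the risk law also holds with a Newton inner loop and, on $N$ samples, for up to $N^{2/3-\varepsilon}$ iterations. Finally, fitting the gate to the observed likelihood, with sufficient accuracy, gives local quadratic convergence in the large-sample limit.

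## 1 Introduction

The mixture of experts (Jacobs, Jordan, Nowlan, & Hinton, 1991) approximates a complicated function by simple ones, with a gating network choosing the expert for each input. Jordan and Jacobs (1994) trained it by the EM algorithm (Dempster, Laird, & Rubin, 1977). The M-step has a closed form for the experts and needs an inner loop for the gate. Jordan and Xu (1995) analyzed the local convergence of this scheme, and Chen, Xu, and Chi (1999) proposed Newton's method for the inner loop.

Ma, Xu, and Jordan (2000) explained the speed of EM for gaussian mixtures by the overlap of the components. Yang and Ma (2011) carried this explanation over to ME. With a Newton inner loop, they bounded the local rate by $o(e^{0.5-\varepsilon})$, where $e$ is the average overlap. One of their conditions is that every gating probability is bounded below on the whole input domain, so the overlap can vanish only because the outputs of the experts separate. The architecture was designed for the opposite situation, in which the gate separates the inputs and neighboring experts join to form one function. One of their own data sets, two noisy line segments with a common endpoint, is of this kind. Is EM fast when the overlap vanishes for this reason?

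Later guarantees do not answer the question. They concern constant gates (Balakrishnan, Wainwright, & Yu, 2017; Kwon & Caramanis, 2020) or data generated with finite gate parameters (Makkuva, Viswanath, Kannan, & Oh, 2019; Fruytier, Mokhtari, & Sanghavi, 2024; Candocia, Varma, & Davenport, 2026). Dwivedi et al. (2020) proved sublinear convergence for mixtures with redundant components, a case of complete overlap. Rastegar (2026) used boundary-layer estimates to compare the risks of soft and hard gates. Our integrals are localized in the same way, but we use them to follow the iteration.

In this letter, we show that the answer is no, and we determine what happens instead. We assume a continuous piecewise affine target with distinct pieces on the cells of a gate, scalar gaussian noise, and as many experts as pieces. The gate, the experts, and the variances are all learned. Theorem 1 shows that no run of the large-sample algorithm beats the rate $k^{-3/2}$. Theorem 2 shows that for convex targets and shallow ReLU networks, this rate is attained on an open set of initial values, and that the gate sharpens according to a law whose constant depends on neither the dimension, the number of experts, nor the input density. For rigid partitions, the law holds for every run that learns the target. Theorem 3 treats the Newton inner loop and finite samples. Theorem 4 shows that the slowness comes from the gate update. To our knowledge, no convergence rate of EM for ME was known for such targets.

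The proofs follow two scalars: the mean cost $U$ of misrouting and the mean entropy $H$ of the gate. Since the M-step matches moments, the change in $U$ can be computed exactly, and the change in $H$ bounded below, without solving the inner loop. The ratio $U/H^2$ then serves as a Lyapunov function.

Section 2 describes the algorithm. Section 3 gives the conditions and lemmas, and section 4 proves the theorems. Section 5 works out the example of Yang and Ma, and section 6 concludes.

## 2 The EM Algorithm and Its Excess Risk

For $x\in\mathbb R^n$ and $y\in\mathbb R$, the ME model is

$$P(y|x,\Theta)=\sum_{j=1}^K g_j(x)\phi_j(y|x),\qquad g_j(x)=\frac{e^{s_j(x)}}{\sum_l e^{s_l(x)}},\tag{2.1}$$

where $\phi_j$ is the density of $\mathcal N(f_j(x),\sigma_j^2)$, the functions $s_j,f_j$ are affine, and $\sigma_j>0$. Tuples such as $s=(s_1,\dots,s_K)$ are taken modulo a common affine function, and $|\cdot|$ is a fixed norm on this space.

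The input has density $P(x)$, and $y=f(x)+\sigma\xi$ with $\xi$ standard normal and independent of $x$. Rescaling $y$ commutes with the algorithm, so we take $\sigma=1$. Let $p_*(y|x)$ be the true conditional density and $E$ the expectation under the data distribution.

The E-step computes $h_j=g_j\phi_j/P(y|x,\Theta)$. The M-step, whose output we mark with a prime, is

$$s'=\arg\max E\sum_j h_j\ln g_j',\tag{2.2}$$

$$f_j'=\arg\min E[h_j(y-f_j')^2],\qquad \sigma_j'^2=\frac{E[h_j(y-f_j')^2]}{Eh_j}.\tag{2.3}$$

These problems have unique solutions because $h_j>0$. Unless a sample is mentioned, EM means this large-sample iteration. Put $\hat h_j=E[h_j|x]$. The first-order condition of equation 2.2 gives the usual moment matching:

$$E\sum_j(g_j'-\hat h_j)(\psi+a_j)=0\tag{2.4}$$

for all affine $a_1,\dots,a_K$ and every bounded function $\psi(x)$.

The excess risk and the overlap measure of Yang and Ma (2011) are

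$$\mathcal E(\Theta)=E\ln\frac{p_*(y|x)}{P(y|x,\Theta)},\qquad e(\Theta)=\max_jE[h_j(1-h_j)].$$

A subscript $k$ denotes the value at the $k$th iterate. The sequence $\mathcal E_k$ is nonincreasing.

## 3 Definitions and Lemmas

We assume the following two conditions throughout.

**Condition 1.** The density $P(x)$ is continuous and positive on a compact convex set $\mathcal D$ with nonempty interior, and zero outside it.

**Condition 2.** There are $K\ge2$ distinct affine functions $s_j^*$ whose cells $\mathcal C_j=\{x\in\mathcal D:s_j^*=\max_ls_l^*\}$ have nonempty interiors, and $K$ distinct affine functions $f_j^*$ such that $f=f_j^*$ on $\mathcal C_j$.

The cells are closed, so $f$ is continuous. Write $i\sim j$, and call $F_{ij}=\mathcal C_i\cap\mathcal C_j$ a facet, if $i\ne j$ and this set has positive $(n-1)$-dimensional measure (counting measure if $n=1$).

Almost every point of a facet is interior to $\mathcal D$, because $s_i^*-s_j^*$ changes sign inside $\mathcal D$. Almost every point also lies in no third cell. Otherwise, one of three functions $s_l^*$ would be a proper convex combination of the other two, and its cell would have empty interior. We fix a closed ball $B_{ij}\subset\mathcal D$, centered on $F_{ij}$, that meets no third cell.

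The exact law needs one more condition.

**Condition 3.** The $s_j^*$ are chosen so that $f_i^*-f_j^*=\pm(s_i^*-s_j^*)$ whenever $i\sim j$.

Given condition 2, this can be arranged if $f$ is convex or concave, by taking $s^*=\pm f^*$. It can also be arranged for a ReLU network $f=a_0+\sum_lc_l(a_l)_+$ with affine $a_l$ and distinct kink hyperplanes, by taking the affine pieces of $\sum_l|c_l|(a_l)_+$ as $s^*$. This covers every target with $n=1$.

**Definition 1.** *Let $\Lambda$ be the space of affine tuples $a$ with $a_i=a_j$ on $F_{ij}$ for all $i\sim j$. For $a\in\Lambda$, write $a_i-a_j=\beta_{ij}(a)(s_i^*-s_j^*)$. The partition is rigid if $\Lambda$ is spanned by $s^*$.*

Both $s^*$ and $f^*$ lie in $\Lambda$. Every partition with $K=2$ is rigid. So is every partition whose cells meet at an interior point of $\mathcal D$ with affinely independent gradients $\nabla s_j^*$, since then all pairs are neighbors and every triple forces its three $\beta_{ij}$ to agree. For a rigid partition, condition 3 holds after rescaling $s^*$.

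**Definition 2.** *Put $R_j=\max_ls_l^*-s_j^*$ and $d_j=f_j^*-f$. A bar denotes the average under the gate, as in $\bar R=\sum_jg_jR_j$. Define*

$$U=\rho^2=E\bar R,\qquad H=-E\sum_jg_j\ln g_j,\qquad Y=U/H^2,$$

$$\eta=\max_j\big(\|f_j-f_j^*\|_\infty+|\sigma_j-1|\big).$$

Supremum norms are taken on $\mathcal D$. Positive constants $c,C$ may change between lines and, unless stated otherwise, depend only on $P$, $f$, $s^*$, and fixed exponents. We write $L(t)=1/(1+e^{-t})$.

**Lemma 1.** *The graph of neighbors is connected. For $a\in\Lambda$ and $x\in\mathcal C_l$,*

$$|a_l(x)-a_j(x)|\le C|a|\max_{i\sim j}(s_i^*-s_j^*)_+(x)\le C|a|R_j(x).\tag{3.1}$$

*In particular, $|d_j|\le CR_j$.*

**Proof.** Let $l\ne j$, and fix $x_j$ in the interior of $\mathcal C_j$. For almost every $x\in\mathcal C_l$, the segment from $x_j$ to $x$ changes cells only through facets, because the other intersections of cells have dimension at most $n-2$. This gives connectedness.

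Suppose the segment leaves $\mathcal C_j$ at $x'\in F_{ij}$. The function $s_i^*-s_j^*$ is at most $-c$ at $x_j$ and zero at $x'$, so $|x-x'|\le C(s_i^*-s_j^*)(x)$. The function equal to $a_p-a_j$ on each cell $\mathcal C_p$ is $C|a|$-Lipschitz along the segment and vanishes at $x'$. This proves equation 3.1 almost everywhere, and continuity gives the rest. ∎

**Lemma 2.** *The following hold if $\rho$ is small enough.*

i. *For $i\sim j$, there are $\tau_{ij}>0$ and an affine $v_{ij}$, constant along the normal of $F_{ij}$, such that*

$$s_i-s_j=(s_i^*-s_j^*+v_{ij})/\tau_{ij}.\tag{3.2}$$

*The number $r=\max_{i\sim j}(\tau_{ij}+\|v_{ij}\|_\infty)$ satisfies $c\rho\le r\le C\rho$.*

ii. *We have $g_j\le Ce^{-cR_j/\rho}$. Hence, for fixed $p\ge0$, $\alpha>0$, and $i\ne j$,*

$$\sum_lg_lR_l^p\le C\rho^p,\quad (g_ig_j)^{2\alpha}(R_i+R_j+\rho)^p\le C\rho^p(g_ig_j)^\alpha,\quad E(g_ig_j)^\alpha\le C\rho.\tag{3.3}$$

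iii. *We have $E\bar d^{\,2}\ge c\rho^3$.*

iv. *With $\tau=\min\tau_{ij}$, there is $\lambda\in\Lambda$ with $|\tau s-\lambda|\le C\rho$ and $\beta_{ij}(\lambda)=\tau/\tau_{ij}+O(\rho)$.*

**Proof.** On $B_{ij}$, put $z=s_i^*-s_j^*$ and $t=s_i-s_j$. Where $z>0$, we have $1-g_i\ge L(-t)$ and $R_l\ge cz$ for all $l\ne i$. By symmetry,

$$U\ge c\int_{B_{ij}}|z|\,L(-t\operatorname{sgn}z)\,dx.$$

If $U\to0$, then $t\operatorname{sgn}z\to\infty$ in measure. So $\|t\|_\infty\to\infty$, and every limit of $t/\|t\|_\infty$ is a positive multiple of $z$. This gives equation 3.2 with $r_{ij}=\tau_{ij}+\|v_{ij}\|_\infty\to0$.

Use coordinates $(x',z)$, where $x'$ is the projection on the hyperplane of the facet. If $z$ and $v_{ij}(x')$ have opposite signs and $|z|\le\tau_{ij}+|v_{ij}(x')|$, then $t\operatorname{sgn}z\le1$. Integrating over a fixed cylinder in $B_{ij}$, and using the equivalence of norms on affine functions, we get

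$$\int_{B_{ij}}\big[|z|L(-t\operatorname{sgn}z)\big]^pdx\ge c\,r_{ij}^{p+1},\qquad p=1,2.\tag{3.4}$$

The case $p=1$ gives $r\le C\rho$.

By lemma 1 with $a=s^*$, each $x\notin\mathcal C_j$ has an index $i\sim j$ with $s_i^*-s_j^*\ge cR_j$. Since $g_j\le e^{s_j-s_i}$, equation 3.2 gives $g_j\le Ce^{-cR_j/r}$. The event $0<R_j\le w$ has probability at most $Cw$. Therefore $U\le Cr^2$, and i and ii follow.

For iii, choose a facet with $r_{ij}=r$. On its ball, all other experts have weight $O(e^{-c/r})$, and $f_i^*-f_j^*=\beta z$ with $\beta\ne0$. Thus $|\bar d|=|\beta z|L(-t\operatorname{sgn}z)+O(e^{-c/r})$. Now apply equation 3.4 with $p=2$.

For iv, the linear map sending $a$ to the restrictions of $a_i-a_j$ to the facets has kernel $\Lambda$, and it sends $\tau s$ to a vector of size $O(\rho)$. Comparing normal derivatives gives the value of $\beta_{ij}(\lambda)$. ∎

The numbers $\beta_{ij}(a)$ determine $a\in\Lambda$, by connectedness. Lemma 1, applied to $\lambda-s^*$, therefore gives a $\delta_0>0$ such that, for small $\rho$, the inequality $\max\tau_{ij}\le(1+\delta_0)\tau$ implies

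$$\lambda_l-\lambda_j\ge R_j/2\quad\text{on }\mathcal C_l.\tag{3.5}$$

**Definition 3.** *A gate is balanced if $\max\tau_{ij}\le(1+\delta_0)\tau$.*

For a rigid partition, lemma 2(iv) gives $\tau_{ij}/\tau=1+O(\rho)$, so every gate with small $\rho$ is balanced.

**Lemma 3.** *If $\mathcal E\to0$ along any sequence of parameters, then $\rho\to0$ and $\eta\to0$ after the experts of each term are relabeled.*

**Proof.** It suffices to find such a subsequence of any given subsequence. By Pinsker's inequality, we may assume that $P(\cdot|x,\Theta)\to p_*(\cdot|x)$ in total variation for almost every $x$. We may also assume that each expert either converges to some $(f_j^\infty,\sigma_j^\infty)$, with $\sigma_j^\infty\ge0$, or has $\sigma_j\to\infty$, or has $|f_j(x)|\to\infty$ almost everywhere. In the last two cases, its mass leaves every bounded set.

For almost every $x$, each limit point of $g(x)$ thus represents $\mathcal N(f(x),1)$ as a mixture of the convergent experts. Distinct gaussian laws are linearly independent (Yakowitz & Spragins, 1968), and point masses cannot contribute. So only experts with $f_j^\infty(x)=f(x)$ and $\sigma_j^\infty=1$ receive weight. Hence each $(f_i^*,1)$ is the limit of some expert. There are $K$ distinct pieces and $K$ experts, so this correspondence is a bijection. After relabeling, $g_i\to1$ almost everywhere on $\mathcal C_i$. ∎

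**Lemma 4.** *The following hold if $\rho$ and $\eta$ are small enough.*

i. $\eta'\le C\rho(\rho+\eta)$ *and* $|U'-U|\le C(\rho+\eta)^2U$.

ii. $\mathcal E=\frac12E\bar d^{\,2}+O(\rho^4+\eta^2)$*, and* $E[h_ih_j]=E[g_ig_j]+O(\rho(\rho+\eta))$ *for* $i\ne j$.

iii. *There are functions $J_{ij}=-J_{ji}$ of $x$, with $|J_{ij}|\le C(\rho+\eta)^2(g_ig_j)^{1/2}$, such that $\hat h_i-g_i=-\sum_jJ_{ij}$ and*

$$U'-U=-\sum_{i<j}E[J_{ij}(R_i-R_j)],\tag{3.6}$$

$$H'-H\ge\sum_{i<j}E\big[J_{ij}(s_i-s_j)-C(\rho+\eta)^4(g_ig_j)^{1/2}\big].\tag{3.7}$$

*If $\eta\le\rho$, then*

$$|J_{ij}-g_ig_j(d_i-d_j)\bar d|\le C\rho(\rho^2+\eta)(g_ig_j)^{1/2}.\tag{3.8}$$

**Proof.** Put $q_j=\phi_j/p_*-1$. Then $E[q_j|x]=0$ and

$$\ln(1+q_j)=d_j\xi-d_j^2/2+O(\eta(1+\xi^2)).$$

Let $W$ stand for a function $Ce^{\xi^2/20}$. Since $|d_j|\le CR_j\le C$,

$$|q_j|\le(R_j+\eta)W,\qquad|q_j-d_j\xi|\le(R_j^2+\eta)W,\qquad(1+\bar q)^{-1}\le W.\tag{3.9}$$

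For small $\eta$, these bounds hold with any fixed positive exponent in place of $1/20$. We may therefore absorb the few products that occur into a single $W$.

From $h_i=g_i(1+q_i)/(1+\bar q)$, we obtain

$$h_i-g_i=\sum_jg_ig_j\frac{q_i-q_j}{1+\bar q}.\tag{3.10}$$

Taking the conditional mean gives $\hat h_i-g_i=-\sum_jJ_{ij}$, where

$$J_{ij}=g_ig_j\,E\Big[(q_i-q_j)\frac{\bar q}{1+\bar q}\,\Big|\,x\Big].$$

Equations 3.3 and 3.9 give $|\bar q|\le(\bar R+\eta)W$ and $|\bar q-\bar d\xi|\le(\rho^2+\eta)W$. Hence

$$|J_{ij}|\le C(\rho+\eta)g_ig_j(R_i+R_j+\eta).$$

The stated bound on $J_{ij}$ and equation 3.8 follow from these estimates and equation 3.3. Equation 2.4, applied to $R_j=\max_ls_l^*-s_j^*$, gives equation 3.6 and hence the second part of i.

The function $\ln g_j'$ is $s_j'$ plus a function that does not depend on $j$. So equation 2.4 and Gibbs' inequality give

$$H'=-E\sum_j\hat h_j\ln g_j'\ge-E\sum_j\hat h_j\ln\hat h_j\ge H-E\sum_j(\hat h_j-g_j)s_j-E\sum_j\frac{(\hat h_j-g_j)^2}{g_j}.$$

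Since $J_{ij}^2/g_i\le C(\rho+\eta)^4(g_ig_j)^{1/2}$, this proves equation 3.7.

For the experts, equation 3.10 gives $E[|h_j-g_j|(1+\xi^2)]\le C\rho(\rho+\eta)$. With $\tilde x=(x^T,1)^T$, the matrix $E[h_j\tilde x\tilde x^T]$ is therefore close to $E[1_{\mathcal C_j}\tilde x\tilde x^T]$, which is positive definite. Also $y-f_j^*=\xi-d_j$ and $E[g_j|d_j|]\le C\rho^2$. So both $E[h_j\tilde x(y-f_j^*)]$ and $E[h_j((y-f_j^*)^2-1)]$ are $O(\rho(\rho+\eta))$. The normal equations now give the first part of i.

Finally,

$$\mathcal E=E[\bar q-\ln(1+\bar q)]=\tfrac12E\bar q^{\,2}+O(E[|\bar q|^3W]).$$

Together with $\bar R\le C\rho$ and $E\bar R=\rho^2$, the bounds on $\bar q$ give the first part of ii. The second follows from $|h_ih_j-g_ig_j|\le g_ig_j(R_i+R_j+\rho+\eta)W$. ∎

We next define the functions that describe the layer around a facet. Let $T$ have the logistic distribution function $L$, and put

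$$m=ET^2=\pi^2/3,\qquad\Phi(u)=\tfrac13E|T-u|^3-E(T-u)^2,\qquad G(u)=3\Phi(u)-u\Phi'(u).$$

Primes on functions of one real variable denote derivatives.

**Lemma 5.** *The functions $\Phi$ and $G$ are even, with $\Phi(0)=3\zeta(3)-m$, $\Phi(u)\ge c(1+|u|)^3$, and $G(u)=-u^2+O(1+|u|)$. For a probability average $\langle\cdot\rangle$ and bounded functions $\omega>0$ and $u$, put*

$$\Delta(\omega,u)=\frac{3\langle\omega^4\Phi(u)\rangle}{\langle\omega^2(m+u^2)\rangle}-\frac{\langle\omega^3G(u)\rangle}{m\langle\omega\rangle}.$$

*There is $\delta_2>0$ such that $\Delta(\omega,u)>0$ in each of the following cases:*

i. *$\omega\equiv1$ and $\langle u^2\rangle>0$.*

ii. *$|\omega-1|\le\delta_2$, $|u|\le\delta_2$, and $\langle(\omega-\langle\omega\rangle)^2+u^2\rangle>0$.*

**Proof.** We have $E|T|=2\ln2$, $E|T|^3=9\zeta(3)$, and

$$\Phi''(u)=2E|T-u|-2,\qquad\Phi'''(u)=2\tanh(u/2),\qquad\Phi''''(u)=\operatorname{sech}^2(u/2).$$

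Thus $\Phi(0)=0.316\ldots$ and $\Phi''\ge\Phi''(0)=4\ln2-2=0.772\ldots$. So $\Phi$ is positive, and it grows like $|u|^3/3$. Direct computation gives

$$G(u)=E[T(T-u)|T-u|]-3m-u^2,\tag{3.11}$$

which yields the estimate on $G$.

(i). On $[0,\infty)$, $\Phi'$ is convex, and $G'$ is concave because $G'''=-u\Phi''''$. Both vanish at zero. Hence $\Phi$ is a convex function of $u^2$ and $G$ is a concave one. With $w^2=\langle u^2\rangle$, Jensen's inequality gives

$$\Delta\ge\frac{w\,\Omega(w)}{m(m+w^2)},\qquad\Omega(w)=(m+w^2)\Phi'(w)-3w\Phi(w).$$

Here $\Omega(0)=\Omega''(0)=0$ and $\Omega'(0)=m\Phi''(0)-3\Phi(0)>1$. Moreover,

$$\Omega'''(w)=(m+w^2)\Phi''''(w)+3\int_0^wv\,\Phi''''(v)\,dv-3\Phi''(0).$$

Use $\Phi''''(w)\ge\max(0,1-w^2/4)$. The first term exceeds $2.4$ for $w\le3/2$, and the second exceeds $2.4$ for $w\ge3/2$, whereas $3\Phi''(0)<2.32$. So $\Omega'''>0$, and $\Omega(w)>0$ for $w>0$.

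(ii). By homogeneity, assume $\langle\omega\rangle=1$, and write $\omega=1+\psi$. Taylor expansion gives

$$\Delta=\frac{6\Phi(0)}m\langle\psi^2\rangle+\frac{\Omega'(0)}{m^2}\langle u^2\rangle+O(\delta_2\langle\psi^2+u^2\rangle),$$

which is positive for small $\delta_2$. ∎

**Definition 4.** *On each facet $F_{ij}$, $i<j$, put $d\nu=P(x)\,dS(x)/|\nabla(s_i^*-s_j^*)|$, where $S$ is surface measure. Let $A$ be the total mass of $\nu$, and let $\langle\cdot\rangle$ be the average under $\nu/A$. A gate with small $\rho$ defines the functions $\omega=\tau_{ij}/\tau$ and $u=v_{ij}/\tau_{ij}$ on the facets. Put $Y_*=1/(2mA)$.*

**Lemma 6.** *Assume condition 3, and consider balanced gates with $\rho\to0$. Then*

$$H=mA\tau(\langle\omega\rangle+o(1)),\qquad E[g_ig_j]=\tau_{ij}\nu(F_{ij})+o(\tau),\tag{3.12}$$

*where the main term of $E[g_ig_j]$ is absent if $i$ and $j$ are not neighbors. If $\eta=o(\rho)$, then*

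$$U'-U=-\tfrac32A\tau^4\langle\omega^4\Phi(u)\rangle+o(\tau\rho^3),\tag{3.13}$$

$$H'-H\ge-\tfrac12A\tau^3\langle\omega^3G(u)\rangle+o(\tau\rho^2).\tag{3.14}$$

*If $\rho=O(\tau)$, then*

$$U=\tfrac12A\tau^2\big(\langle\omega^2(m+u^2)\rangle+o(1)\big),\qquad E\bar d^{\,2}=A\tau^3\big(\langle\omega^3\Phi(u)\rangle+o(1)\big).\tag{3.15}$$

*For any balanced gate with $\rho$ and $\eta$ small,*

$$\ln Y'-\ln Y\le C(\rho+\eta)^2.\tag{3.16}$$

**Proof.** Pass to a subsequence on which $\omega$, $\tau/\rho$, and $v_{ij}/\rho$ converge and $\lambda\to\lambda^0$. Split $\mathcal D$ according to the pair $\{i,j\}$ with the two largest logits. On that part, use the coordinates $(x',t)$, where $x'$ is the projection on the hyperplane $\{\lambda_i^0=\lambda_j^0\}$ and $t=s_i-s_j$. The Jacobian is $O(\tau)$, and $x\to x'$ when $(x',t)$ is fixed.

We first give dominating functions. For $p\ne l$, we have $g_pg_l\le e^{-|t|}$ and $|s_p-s_l|(g_pg_l)^{1/4}\le C$. The entropy of $g(x)$ is at most $Ce^{-|t|/2}$. In particular, $E(g_pg_l)^\alpha\le C\tau$. With lemma 4, this shows that $H'\ge H-C(\rho+\eta)^2\tau$, so equation 3.16 will follow from equation 3.12. If $\eta=o(\rho)$, it also shows that replacing $J_{pl}$ by $g_pg_l(d_p-d_l)\bar d$ in equations 3.6 and 3.7 costs $o(\tau\rho^3)$ and $o(\tau\rho^2)$, respectively. By equation 3.3, the resulting integrands are bounded by $C\rho^3e^{-|t|/4}$ and $C\rho^2e^{-|t|/4}$.

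If $\rho=O(\tau)$, then also $\bar R=O(\rho e^{-|t|/2})$. Indeed, every expert $l$ other than the top one has $g_lR_l\le C\rho g_l^{1/2}\le C\rho e^{-|t|/2}$. If the top expert $i$ has $R_i>0$, equation 3.5 and lemma 2(iv) give $R_i\le C\rho$ and $|t|\le C\rho/\tau$.

We now identify the pointwise limits. If $x'\notin F_{ij}$, then either $x'\notin\mathcal D$ or, by equation 3.5, a third logit is eventually larger than both $s_i$ and $s_j$. Such points contribute nothing, so only facets remain. For almost every $x'$ on a facet, $\{i,j\}$ is eventually the top pair, and all other weights are $O(e^{-c/\tau})$. There, with $Z=t-u$,

$$s_i^*-s_j^*=\tau_{ij}Z,\qquad P(x)\,dx=(1+o(1))\,\tau_{ij}\,dt\,d\nu.$$

Put $\chi=Z_+-ZL(t)$. Up to exponentially small terms, condition 3 gives

$$g_ig_j=L'(t),\qquad\bar R=|\bar d|=\tau_{ij}\chi,\qquad(d_i-d_j)\bar d=-\tau_{ij}^2Z\chi,$$

and $R_i-R_j=-\tau_{ij}Z$.

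It remains to integrate in $t$. Integration by parts gives $E[\varphi(T)(2L(T)-1)]=E\varphi'(T)$ for polynomials $\varphi$. Since $\chi=|Z|/2-Z(L-\frac12)$, this identity and equation 3.11 give

$$\int L'Z^2\chi\,dt=\tfrac32\Phi(u),\qquad\int L'\,tZ\chi\,dt=\tfrac12G(u).$$

Integration by parts also gives

$$\int\chi\,dt=\tfrac12(m+u^2),\qquad\int\chi^2dt=\tfrac23\int L'Z^2\chi\,dt=\Phi(u).$$

The binary entropy of $L(t)$ integrates to $\int t^2L'\,dt=m$, and $\int L'dt=1$. Dominated convergence proves equations 3.12 to 3.15. This includes the case $\tau/\rho\to0$ of equations 3.13 and 3.14, because $\tau_{ij}Z/\rho$ converges in every case. ∎

**Lemma 7.** *Assume condition 3.*

i. *For any gates with $\rho\to0$, we have $\liminf Y\ge Y_*$. Moreover, $Y\to Y_*$ if and only if $\omega\to1$ and $u\to0$ uniformly.*

ii. *There is $\delta_1>0$ with the following property. For each $\delta>0$, there is $c_\delta>0$ such that if $Y\le Y_*+\delta_1$ and both $\rho$ and $\eta/\rho$ are at most $c_\delta$, then the gate is balanced and*

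$$U'\le U-c_\delta\tau\rho^3,\qquad\ln Y'\le\ln Y-c_\delta\rho^2\ \text{ when }Y\ge Y_*+\delta.$$

*For a rigid partition, we may take $\delta_1=\infty$.*

**Proof.** (i). Define $\vartheta$ by $U=\frac12mA\vartheta^2$, and let $g^\vartheta$ be the gate with logits $s^*/\vartheta$. Lemma 6, applied to $g^\vartheta$, gives

$$E\ln\sum_je^{-R_j/\vartheta}=H(g^\vartheta)-U(g^\vartheta)/\vartheta=\tfrac12mA\vartheta+o(\vartheta).$$

Therefore

$$0\le E\sum_jg_j\ln\frac{g_j}{g_j^\vartheta}=\frac U\vartheta-H+E\ln\sum_je^{-R_j/\vartheta}=mA\vartheta\Big(1-\sqrt{Y_*/Y}\Big)+o(\vartheta).$$

This proves the first claim. If $Y\to Y_*$, Pinsker's inequality and lemma 2(ii) give

$$\int_{B_{ij}}\big[L(s_i-s_j)-L((s_i^*-s_j^*)/\vartheta)\big]^2dx=o(\vartheta).$$

Substitute $s_i^*-s_j^*=\vartheta w$. The affine function $(\vartheta w+v_{ij}(x'))/\tau_{ij}$ then tends to $w$ in measure on a fixed cylinder. Its coefficients converge, so $\tau_{ij}/\vartheta\to1$ and $u\to0$. The converse follows from equations 3.12 and 3.15.

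(ii). By i, we can choose $\delta_1$ so that $Y\le Y_*+\delta_1$ and small $\rho$ imply $|\omega-1|,|u|\le\min(\delta_0,\delta_2)$. For a rigid partition, $\omega=1+O(\rho)$ with no restriction on $Y$. In both cases the gate is balanced. It suffices to prove the two inequalities, with some positive constant, along a subsequence of any sequence with $\rho\to0$ and $\eta/\rho\to0$.

The first follows from equation 3.13, the bound $\Phi(u)\ge c(1+|u|)^3$, and $r\ge c\rho$.

For the second, suppose first that $\tau/\rho\to0$. Since $G(u)=-u^2+O(1+|u|)$, equation 3.14 gives $H'-H\ge c\tau\rho^2$. As $H\le C\tau$ and $U'\le U$, the claim follows.

Otherwise, we may assume that $\tau/\rho$ has a positive limit and that $(\omega,u)\to(\omega^0,u^0)$. Equations 3.12 to 3.15 give

$$\ln Y'-\ln Y\le-\tau^2\big(\Delta(\omega^0,u^0)+o(1)\big).$$

We have $\min\omega^0=1$, and $(\omega^0,u^0)\ne(1,0)$ by i. Thus $\Delta>0$, by lemma 5(i) in the rigid case and by lemma 5(ii) in general. ∎

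## 4 Main Theorems

We begin with the lower bound, which needs neither condition 3 nor a good initial value.

**Theorem 1.** *Under conditions 1 and 2, there is $c>0$ such that, for every initial value, the EM algorithm with $K$ experts satisfies*

$$\liminf_{k\to\infty}k^{3/2}\mathcal E_k\ge c.$$

*If $\mathcal E_k\to0$, then the overlap $e_k$ also tends to zero.*

**Proof.** The sequence $\mathcal E_k$ is monotone, so we may assume that it tends to zero. By lemma 3, each iterate has a labeling under which $\rho_k,\eta_k\to0$. By lemma 4(i), the next iterate has small $\eta$ under the same labeling. Since the $f_j^*$ are distinct, the labeling is eventually constant.

Lemma 4(i) now gives $\rho_{k+1}/\rho_k\to1$ and $\eta_{k+1}/\rho_{k+1}\to0$. Applying it again gives, for large $k$,

$$\eta_k\le CU_k,\qquad U_{k+1}\ge U_k-CU_k^2.\tag{4.1}$$

Hence $1/U_{k+1}\le1/U_k+2C$, and $\liminf kU_k\ge1/(2C)$. By lemmas 2(iii) and 4(ii), $\mathcal E_k\ge c\rho_k^3-C\rho_k^4$, which proves the bound. Lemma 4(ii) and equation 3.3 give $e_k\le C\rho_k\to0$. ∎

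**Remark 1.** Theorem 1 does not contradict Yang and Ma (2011), whose lower bound on the gating probabilities fails here. It shows that without such a bound, vanishing overlap does not imply even linear convergence. The gate is uncertain only near the boundaries, and continuity makes the experts nearly agree there.

We now show that the exponent is exact. Put

$$\kappa=\frac{3\Phi(0)}m=\frac{27\zeta(3)}{\pi^2}-3=0.2884\ldots,$$

$$\mathcal O_\delta=\{\Theta:\rho<\delta,\ \eta<\delta,\ Y<Y_*+\delta\}.$$

The set $\mathcal O_\delta$ is open. By lemma 7(i), it contains every model with logits $s^*/\vartheta$, for small $\vartheta$, and with $\eta<\delta$.

**Theorem 2.** *Under conditions 1 to 3, there is $\delta>0$ such that every EM sequence starting in $\mathcal O_\delta$ satisfies $\eta_k=O(1/k)$ and*

$$s_i^{(k)}-s_j^{(k)}=(1+o(1))\sqrt{\kappa k}\,(s_i^*-s_j^*)+o(1)\qquad(i\sim j),\tag{4.2}$$

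$$\mathcal E_k\sim\frac{\pi^2A}{18\sqrt\kappa}\,k^{-3/2},\tag{4.3}$$

$$e_k\sim\frac1{\sqrt{\kappa k}}\max_j\sum_{i\sim j}\nu(F_{ij}).\tag{4.4}$$

*If the partition is rigid, there is also $\mathcal E_*>0$ such that every EM sequence either has $\mathcal E_k\ge\mathcal E_*$ for all $k$ or satisfies these conclusions after a relabeling.*

**Proof.** In the rigid case, lemma 3 shows that an iterate with sufficiently small risk has $\rho,\eta<\delta$ after relabeling. We take that iterate as the initial value. In both cases, lemma 4(i) and equation 3.16 show that after one step, $\rho\le2\delta$ and $\eta\le C\delta\rho$, while $Y$ has grown by a factor of at most $e^{C\delta^2}$.

Apply lemma 7(ii) with the threshold $\delta'=\frac12\min(\delta_1,1)$, and take $\delta$ small. By induction, its hypotheses hold for all $k\ge1$. Indeed, $\rho$ decreases, and lemma 4(i) keeps $\eta/\rho$ small. The ratio $Y$ decreases when it is at least $Y_*+\delta'$. Otherwise, equation 3.16 keeps its next value below $Y_*+2\delta'$.

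In particular, $Y_k$ is bounded, so $\rho_k=O(H_k)=O(\tau_k)$. Lemma 7(ii) then gives $U_{k+1}\le U_k-c'U_k^2$, where $c'>0$ may depend on the initial value. Together with equation 4.1, this shows that $U_k$ is of exact order $1/k$ and that $\eta_k=O(1/k)$.

Fix any $\delta''>0$. For large $k$, $\ln Y_k$ drops by at least $c_{\delta''}U_k$ whenever $Y_k\ge Y_*+\delta''$, and it never rises by more than $CU_k$. Since $U_k\to0$ and $\sum U_k=\infty$, we get $\limsup Y_k\le Y_*+\delta''$. Hence $Y_k\to Y_*$, and lemma 7(i) gives $\omega\to1$ and $u\to0$.

Equations 3.13 and 3.15 now read

$$U_k\sim\tfrac12mA\tau_k^2,\qquad U_k-U_{k+1}\sim\tfrac32A\Phi(0)\tau_k^4.$$

Thus $1/U_{k+1}-1/U_k\to6\Phi(0)/(m^2A)$, and so $\tau_k^{-2}\sim\kappa k$. Equation 4.2 follows from equation 3.2. Lemma 4(ii) and equation 3.15 give $\mathcal E_k\sim\frac12A\Phi(0)\tau_k^3$, which is equation 4.3 because $\Phi(0)=\pi^2\kappa/9$. Lemma 4(ii) and equation 3.12 give equation 4.4. ∎

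**Remark 2.** The algorithm anneals its own gate, with temperature $1/\sqrt{\kappa k}$. The relative progress $1-U_{k+1}/U_k$ is asymptotic to $1/k$, which is proportional to $e_k^2$. Along these runs, a smaller overlap therefore means a slower algorithm.

We next consider the algorithm as it is implemented. Lange (1995) showed that replacing the M-step by one Newton step preserves the local rate at a regular maximum. Here the optimum is at infinity, so a separate argument is needed.

**Theorem 3.** *Under conditions 1 to 3, there is $\delta>0$ such that the following hold for each fixed initial value in $\mathcal O_\delta$.*

i. *Equations 4.2 to 4.4 remain valid if the maximization in equation 2.2 is replaced by a fixed positive number of Newton steps with unit learning rate, started at the current gate.*

ii. *Run the algorithm, with the exact or the Newton inner loop, on one sample of $N$ independent pairs. For every $\varepsilon\in(0,2/3)$ and every $k_N\to\infty$ with $k_N\le N^{2/3-\varepsilon}$,*

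$$\max_{k_N\le k\le N^{2/3-\varepsilon}}\Big|k^{3/2}\mathcal E_k-\frac{\pi^2A}{18\sqrt\kappa}\Big|\to0\quad\text{in probability.}$$

**Proof.** We work where $\rho$ and $\eta$ are small and $Y\le Y_*+\delta_1$, with the finite $\delta_1$ of lemma 7. There, $u$ is bounded and $\tau$ is comparable to $\rho$. For an increment $a$ of the logits, define

$$\|a\|=\max_{i,j}\sup_{x\in\mathcal D}\frac{|a_i-a_j|}{1+(R_i+R_j)/\rho},\qquad I(a,b)=\sum_{i<j}E[g_ig_j(a_i-a_j)(b_i-b_j)].$$

The form $-I$ is the Hessian of the objective in equation 2.2. Lemmas 1 and 2 give $\|s\|\le C$ and $\|s^*\|\le\rho$. We claim that

$$c\rho\|a\|^2\le I(a,a)\le C\rho\|a\|^2.\tag{4.5}$$

The upper bound follows from equation 3.3. For the lower bound, write $a_i-a_j=\alpha_{ij}(s_i^*-s_j^*)+w_{ij}(x')$ for $i\sim j$, and put $M=\max(\rho|\alpha_{ij}|+\|w_{ij}\|_\infty)$. On the part of $B_{ij}$ where $|s_i^*-s_j^*|\le\rho$, we have $g_ig_j\ge c$. Hence $I(a,a)\ge c\rho M^2$. As in lemma 2(iv), $a$ is within $CM$ of an element of $\Lambda$ of norm at most $CM/\rho$. Lemma 1 then gives $\|a\|\le CM$, proving the claim.

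Let a superscript $a$ denote evaluation at the logits $s+a$. For a small constant $c_0$ and $\|a\|\le c_0$, lemma 2(ii) gives $|\ln(g_j^a/g_j)|\le C\|a\|(1+R_j/\rho)$. It follows that

$$|g_i^ag_j^a-g_ig_j|\le C\|a\|(g_ig_j)^{1/2},\qquad|I^a(b,b')-I(b,b')|\le C\rho\|a\|\|b\|\|b'\|.\tag{4.6}$$

The derivatives of $U$ and $H$ at $s+a$ in the direction $b$ are $-I^a(b,s^*)$ and $-I^a(b,s+a)$. So on this ball, $U$ and $H$ are Lipschitz with constants $C\rho^2$ and $C\rho$.

(i). The gradient of the objective at $a=0$ is $\Gamma(b)=E\sum_j(h_j-g_j)b_j$. By lemma 4(iii), $|\Gamma(b)|\le C\rho(\rho+\eta)^2\|b\|$. By equations 4.5 and 4.6 and concavity, the exact increment has norm $O((\rho+\eta)^2)$ and equals $I^{-1}\Gamma+O((\rho+\eta)^4)$. The first Newton increment is $I^{-1}\Gamma$, and each further step moves it by $O((\rho+\eta)^4)$.

Thus $U'$ and $H'$ differ from their exact values by relative errors $O((\rho+\eta)^4)$. These errors do not affect lemma 4(i), lemma 6, or lemma 7. The proof of theorem 2 therefore applies.

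(ii). By the law of large numbers, the first iterate converges in probability to its large-sample value. We may thus assume that $\eta/\rho$ is small. Restrict attention to $\rho\ge N^{-1/3+\varepsilon/4}$.

With probability tending to one, all $N$ noise values satisfy $|\xi|\le2\sqrt{\ln N}$. Truncating at this level changes each expectation below by $O(1/N)$. Three families of averages determine the update. For $\|a\|\le c_0$ and $\|b\|,\|b'\|\le1$, equations 3.3, 3.9, 3.10, and 4.6 give these bounds on their truncated summands:

| Average | Bound $M$ on the summand | Bound $V$ on its variance |
|---|---|---|
| $\Gamma(b)$ | $C\rho N^{1/5}$ | $C\rho^3$ |
| $I^a(b,b')$ | $C$ | $C\rho$ |
| $h_j$ times a monomial of degree at most 2 in $(x,y)$ | $C\ln N$ | $C$ |

The parameters and directions range over a set of fixed dimension and diameter at most $N^C$, and the summands are $N^C$-Lipschitz in them. Apply Bernstein's inequality on a net of polynomial size. With probability tending to one, all deviations are at most

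$$C\big(\sqrt{V\ln N/N}+M\ln N/N\big).$$

Since $N\rho^3\ge N^{3\varepsilon/4}$, the three deviations are $o(\rho^3)$, $o(\rho)$, and $O(\sqrt{\ln N/N})=o(\rho^{3/2})$, uniformly as $N\to\infty$.

On this event, the argument in i shows that the sample increment is within $(\gamma_N+C\rho^2)\rho^2$ of the exact large-sample increment, where $\gamma_N\to0$. So $U'$ and $H'$ have relative errors at most $C(\gamma_N+\rho^2)\rho^2$. For the experts,

$$\eta'\le C\rho^2+C\sqrt{\ln N/N}.$$

For large $N$, these errors are smaller than the margins in lemma 7(ii). The induction in theorem 2 then gives $c'/k\le U_k\le C'/k$, with constants independent of $N$, as long as the restriction on $\rho$ holds. The lower bound shows that the restriction holds for all $k\le N^{2/3-\varepsilon}$.

The drift argument in theorem 2 now applies uniformly in $N$. For each $\delta''>0$, there is a $k_0$ such that, for all large $N$ and $k_0\le k\le N^{2/3-\varepsilon}$, both $|Y_k-Y_*|$ and $|1/U_{k+1}-1/U_k-6\Phi(0)/(m^2A)|$ are at most $\delta''$. Finally, $\eta_k^2=o(\rho_k^3)$ uniformly for $k_N\le k\le N^{2/3-\varepsilon}$, so lemma 4(ii) and equation 3.15 give the conclusion. ∎

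**Remark 3.** In this setting, reaching an excess risk of $N^{-b}$, for fixed $0<b<1$, takes on the order of $N^{2b/3}$ iterations. The number approaches $N^{2/3}$ as the required accuracy approaches the parametric order $1/N$.

Hard-assignment methods can fit convex piecewise affine functions at a linear rate (Ghosh, Pananjady, Guntuboyina, & Ramchandran, 2022). Our last theorem shows that ME itself converges quadratically if the gate is fitted to the observed likelihood, as in the ECME algorithm of Liu and Rubin (1994).

**Theorem 4.** *Assume conditions 1 and 2. At iteration $k$, keep the experts fixed and choose a gate whose excess risk is within $\gamma_k$ of the infimum over all gates. Then update the experts by an E-step and equation 2.3. If $\eta_k$ and $\gamma_k$ are small enough, the risk after the gate step is at most $C\eta_k^2+\gamma_k$, and*

$$\eta_{k+1}\le C\big(\eta_k^2+\gamma_k^{2/3}\big).$$

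**Proof.** Drop the index $k$, and let $l=l(x)$ be the cell containing $x$. The hard gate that selects $l$ has risk $\mathcal E_0=-E\ln(1+q_l)\le C\eta^2$. It is a limit of the gates $g^\vartheta$, so the chosen gate has $\mathcal E\le\mathcal E_0+\gamma$. By lemma 3, its $\rho$ is small.

We have $\mathcal E-\mathcal E_0=-E\ln(1+\mu)$, where $\mu=(\bar q-q_l)/(1+q_l)$. Lemma 2(ii) gives $E(1-g_l)\le C\rho$. Equation 3.9 gives $|q_l|\le\eta W$ and

$$|\mu|\le W\sum_{j\ne l}g_j(R_j+\eta),\qquad|\mu-\bar d\xi|\le W\sum_{j\ne l}g_j(R_j^2+\eta).$$

Also $E\mu=-E[q_l\mu]$, because $E[\bar q-q_l]=0$. With lemma 2(iii), these facts yield

$$|E\mu|\le C\eta\rho(\rho+\eta),\qquad E\mu^2\ge c\rho^3-C\rho(\rho^2+\eta)^2,\qquad E[|\mu|^3W]\le C\rho(\rho+\eta)^3.$$

Expanding the logarithm, we get $\mathcal E-\mathcal E_0\ge c\rho^3$ whenever $\rho$ is small and exceeds a large constant times $\eta$. Hence $\rho\le C(\eta+\gamma^{1/3})$, and lemma 4(i) completes the proof. ∎

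**Remark 4.** If $\gamma_k\le\eta_k^3$, the convergence is quadratic. This gate step is not a concave problem, and we make no claim about its cost.

## 5 An Example

Data set $\mathcal S_3$ of Yang and Ma (2011) consists of the segments $y=x-1$ on $[-2,1]$ and $y=1-x$ on $[1,4]$, with noise variance $\sigma^2=0.4$. We take the inputs to be uniform. The target is $f(x)=-|x-1|$, and the partition is rigid. After dividing by $\sigma$, we have $s_1^*-s_2^*=2(1-x)/\sigma$ and $A=\sigma/12$. By theorem 2, every large-sample run that learns $f$ satisfies, to the precision shown,

$$|\nabla(s_1^{(k)}-s_2^{(k)})|\sim1.70\sqrt k,\qquad\mathcal E_k\sim0.0538\,k^{-3/2},\qquad e_k\sim0.0981\,k^{-1/2}.$$

We have run no new simulations, but an informal comparison is possible. Yang and Ma stopped when the log likelihood changed by less than $10^{-5}$, and their tabulated values are on a per-sample scale. The derivative of the expression for $\mathcal E_k$ reaches this size near $k=37$. They reported an average of $32.6$ epochs and a local rate of $0.956$. Their tabulated overlap, $0.055$, is larger than our formula gives at that time, but they do not specify the gate at which it was evaluated. The comparison suggests that the short running time reflects the stopping rule more than a fast rate.

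## 6 Conclusion

For a continuous piecewise affine target on the cells of a gate, with distinct pieces, scalar gaussian noise, and one expert per piece, the large-sample EM algorithm is sublinear from every initial value. For convex targets and shallow ReLU networks, it obeys an exact square-root law on an open set of initial values. For rigid partitions, it does so on an entire sublevel set of the risk. The effect of overlap on speed therefore depends on whether the outputs or the gate separate the experts.

We have not shown that a random initial value reaches these sets. The behavior with surplus experts and the exact law without condition 3 also remain open.
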